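# How Deep Must a Linear Transformer Be to Match Mamba's Robustness to Outliers?

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. (2026) give outlier-robustness guarantees for in-context classification that cover outlier fractions $\alpha$ near $1$ for one Mamba layer, and $\alpha<1/2$ for one linear attention layer. We determine how far the second guarantee can be improved by depth, allowing any width, heads, weights, fixed masks and context length. If outlier strengths range over $[1,R]$, the breakdown point at depth $D$ is exactly $\Gamma/(1+\Gamma)$, where $\Gamma$ is the Chebyshev polynomial of degree $3^D-3$ evaluated at $(R+1)/(R-1)$. For unbounded strengths, which the original model permits, it is $1/2$ at every depth. We also find the error above the breakdown point. For $\alpha\ge3/4$ and $R$ at least a fixed polynomial in $3^D$, the optimal error with $l$ examples is $\exp(-\Theta(1+(1-\alpha)\min\{l,3^D\}))$. One Mamba layer attains $\exp(-\Theta(1+(1-\alpha)l))$. The main tool is a dimension-free analytic version of the multiplicity Schwartz–Zippel lemma.

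## 1 Introduction

In in-context learning (ICL), a model infers a task from labeled examples in its prompt, so corrupted examples can change its prediction. Li et al. (2026) study binary classification in which a corrupted example carries an additive outlier and an arbitrary label. They write one layer of Mamba (Gu & Dao, 2023) as linear attention multiplied by an input-dependent gate, and analyze how training makes the gate suppress outliers. With the gate removed, their guarantee stops at an outlier fraction of $1/2$.

As they point out, this compares sufficient conditions for one layer and one head. A deeper model might imitate the gate, or use a long context to compensate for its absence. This leaves the following questions.

*What fraction of outliers can a linear Transformer of depth $D$ tolerate? How accurate can it be beyond that fraction? How many layers replace one gate?*

A depth-$D$ linear Transformer computes a polynomial of degree at most $3^D$. Cohen-Karlik et al. (2025) use this to show that representing a simplified Mamba layer exactly takes logarithmic depth. Classification asks for much less: only the sign must be right, only on most prompts, and the model may read arbitrarily many examples. Our lower bounds allow all three relaxations.

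### 1.1 Major Contributions

1. **The exact breakdown point at every depth.** Theorem 1 gives a closed formula. Below it, the error decays exponentially in the context length. Above it, the error stays bounded away from zero.

2. **A tight error exponent above the breakdown point.** Theorem 2 shows that, when strengths vary widely, unlimited context is worth only $\Theta(3^D)$ examples. The constants are uniform as $\alpha\to1$. Theorem 3 gives conditions under which the error is close to chance.

3. **The depth that replaces one gate.** Corollary 1 determines the depth needed for error $\epsilon$. For widely varying strengths it is $\log_3\frac{\log(1/\epsilon)}{1-\alpha}+O(1)$.

### 1.2 Related Works

**Gating and Robust ICL.** Shandirasegaran et al. (2026) and Tong et al. (2026) study how gating shapes training in state space models. Anwar et al. (2024) study hijacking attacks on in-context regression. Kumano (2026) proves robustness guarantees for adversarially trained multilayer linear Transformers on Gaussian mixtures. We know of no earlier result that determines the breakdown point as a function of depth.

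**Lower Bounds for Polynomial Tests.** Kunisky et al. (2019) use hypercontractivity to rule out thresholded polynomials with very small error. Theorem 1(ii) follows this approach. At degree $N$ it gives an error bound $e^{-O(N)}$, whereas Theorem 2 needs $e^{-O(1+(1-\alpha)N)}$. Diakonikolas et al. (2025) prove constant-error bounds against polynomial threshold tests for non-Gaussian component analysis, with the sample size bounded in terms of the dimension. Jia & Vijayaraghavan (2026) hide an atom at zero in a scale mixture, a problem close to ours, and bound the low-degree advantage. Our bounds concern the sign of the polynomial and hold at every sample size.

**Techniques.** The duality between Chebyshev polynomials and moment matching is classical; see Wu & Yang (2019). Clearing denominators to preserve a sign comes from Beigel et al. (1995). Theorem 3(i) adapts the rotation argument of Kane (2011). Our main new tool, Lemma 4, is an analytic counterpart of the multiplicity Schwartz–Zippel lemma of Dvir et al. (2013).

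## 2 Problem Formulation

A prompt consists of tokens $p_i=(x_i,y_i)$ for $i\in[l]$ and a query token $p_{l+1}=(x_{query},0)$. The one-layer Mamba of Li et al. (2026) outputs

$$F=\sum_{i=1}^{l}G_i\,y_i\,p_i^\top W_B^\top W_C\,p_{l+1},\qquad G_i=\sigma(w^\top p_i)\prod_{j=i+1}^{l+1}\bigl(1-\sigma(w^\top p_j)\bigr),\tag{1}$$

where $\sigma$ is the sigmoid. Their linear Transformer is (1) with $G_i=1$.

**Deep linear Transformers.** We allow any gate that does not depend on the input. Start from $h_i=Ep_i+e_i$, with an arbitrary matrix $E$ and positional vectors $e_i$. Apply $D\ge1$ layers of the form

$$h_i\leftarrow h_i+\sum_{\text{heads}}\ \sum_{j=1}^{l+1}G_{j,i}\,Vh_j\,(h_j^\top Ah_i).\tag{2}$$

Each head of each layer has its own fixed matrices $V$, $A$ and $G$. The mask $G$ can express full attention, causal attention, fixed decay or a tokenwise operation. The output $F$ is a linear function of the final $h_{l+1}$. Width and number of heads are unrestricted.

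Each layer at most triples the degree, so $F$ is a polynomial of degree at most $3^D$ in the prompt. Our lower bounds use only this property. They therefore hold for every subclass of (2) and every training method.

**Error.** For a query label $z\in\{\pm1\}$, the error is $\mathbb E[1-\operatorname{sgn}(zF)]/2$. A zero output counts as a fair guess.

Throughout, $N=3^D$ and $\rho=1-\alpha$. The letter $C$ denotes absolute constants that may change between occurrences.

## 3 Main Theoretical Results

Section 3.1 explains the results informally and Section 3.2 specifies the data. Sections 3.3 and 3.4 treat linear Transformers, and Section 3.5 compares them with Mamba.

### 3.1 Main Theoretical Insights

**P1. Varying the outlier strength defeats an ungated model.** A sigmoid that suppresses strength $1$ also suppresses every larger strength. A nonconstant polynomial is small only on a bounded range. The best polynomial filter on a single example determines the breakdown point, and interactions between examples cannot raise it.

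**P2. Above the breakdown point, depth limits the usable context.** A polynomial can reproduce the sign of a gated sum by clearing denominators. This costs one degree per example, so it handles $\Theta(3^D)$ examples. No other use of the context improves the error exponent by more than a constant factor.

### 3.2 Data and Tasks Modeling

We use the test model of Li et al. (2026), with balanced classes as in their training prompts. The relevant patterns $\mu_1,\dots,\mu_{M_1}$, irrelevant patterns $\nu_k$ and outlier patterns $v_r^*$ are mutually orthogonal. A task is a uniformly random ordered pair $(a,b)$ of distinct indices. It labels $\mu_a$ by $+1$ and $\mu_b$ by $-1$.

Clean inputs are i.i.d. copies of $\mu_j+\kappa\nu_k$. Here $j$ is uniform in $\{a,b\}$, and $(\kappa,k)$ is independent of $j$ and of the task. The query is clean. A corrupted input also contains $\kappa_a'v$, where $\kappa_a'>0$ is fixed and

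$$v=\sum_r\lambda_rv_r^*+v^\perp,\qquad \sum_r\lambda_r\ge L>0,\tag{3}$$

with $v^\perp$ orthogonal to all patterns. We call $t=\sum_r\lambda_r/L$ the **strength** of the example, and set $t=0$ for clean examples. Both $t$ and the one-hot indicator $\phi\in\{0,1\}^{M_1}$ of the relevant pattern are linear functions of the input.

**Definition 1** (Attacks). Let $\alpha\in[0,1)$ and $R\in[2,\infty]$. An $(\alpha,R)$-attack corrupts each example with a fixed probability at most $\alpha$, independently of everything else. It draws each corrupted example's label and outlier, of strength at most $R$, independently from a fixed conditional law given the task and that example's clean input.

Since (3) places no upper bound on the strength, the original outlier set corresponds to $R=\infty$.

**Definition 2** (Optimal error). $\mathcal E_D(l,\alpha,R)$ is the infimum over depth-$D$ models (2) of the worst error under an $(\alpha,R)$-attack. The **breakdown point** is the supremum of those $\alpha$ for which $\inf_l\mathcal E_D(l,\alpha,R)=0$.

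### 3.3 The Breakdown Point of Linear Transformers

Let $T_n$ be the Chebyshev polynomial of the first kind. Define

$$\Gamma_n(R)=T_n\Bigl(\frac{R+1}{R-1}\Bigr)=\cosh\bigl(2n\operatorname{artanh}R^{-1/2}\bigr),\qquad \alpha^*=\frac{\Gamma_{3^D-3}(R)}{1+\Gamma_{3^D-3}(R)}.$$

**Theorem 1** (Exact Breakdown Point). *For $D\ge1$ and $2\le R<\infty$, the breakdown point is $\alpha^*$. More precisely, for every $l$:*

*(i) if $\alpha<\alpha^*$, then $\mathcal E_D(l,\alpha,R)\le\exp(-(\alpha^*-\alpha)^2\,l/8)$;*

*(ii) if $\alpha>\alpha^*$, then $\mathcal E_D(l,\alpha,R)\ge\frac18\bigl(\frac{\alpha-\alpha^*}{4000}\bigr)^{2\cdot3^D}$.*

**Remark 1.** For $D=1$ the breakdown point is $1/2$, so the threshold in Theorem 4 of Li et al. (2026) is optimal for any number of heads. For $R=\infty$ it is $1/2$ at every depth, because $\alpha^*\to1/2$ as $R\to\infty$ and the one-layer construction does not depend on $R$. For three layers, $\alpha^*\approx0.984$ at $R=100$ and $\alpha^*\approx0.528$ at $R=10^4$.

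### 3.4 Generalization Above the Breakdown Point

**Theorem 2** (Optimal Error Exponent). *For all $D$ and $l$:*

*(i) for all $\alpha$ and $R$, $\ \mathcal E_D(l,\alpha,R)\le\min\{1/2,\ \exp(-\rho\min\{l,N\}/18)\}$;*

*(ii) if $\alpha\ge3/4$ and $R\ge CN^{13}$, then $\mathcal E_D(l,\alpha,R)\ge\exp(-C(1+\rho\min\{l,N\}))$.*

**Remark 2.** As $l\to\infty$, the prompt contains arbitrarily many clean examples, and a fixed hyperplane separates them from all outliers. The model still cannot benefit from more than $O(3^D)$ examples. The attack responsible depends only on $D$ and $\alpha$ and uses a single outlier direction.

**Theorem 3** (Near-Chance Error). *Let $\alpha\ge1/2$ and $R\ge2$. For every $l$:*

*(i) $\mathcal E_D(l,\alpha,R)\ge\frac12-\frac N{2m}$, where $m=\lfloor\min\{\sqrt R,\,1/(2\rho)\}\rfloor$;*

*(ii) if $\rho\le N^{-CN}$, then $\mathcal E_D(l,\alpha,R)\ge0.4$.*

### 3.5 A Comparison with One-Layer Mamba

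The following baseline uses the gating mechanism identified by Li et al. (2026).

**Proposition 1.** *For every $l$, some model (1) with state dimension $M_1$ has error at most $e^{-\rho l/2}$ under every $(\alpha,\infty)$-attack. Every predictor has error at least $\alpha^l/2$ under some $(\alpha,2)$-attack.*

Let $D^*$ be the least depth with $\mathcal E_D(l,\alpha,R)\le\epsilon$ for some $l$. Put

$$K_1=\sqrt R\,\log\frac1{1-\alpha},\qquad K_2=\frac{\log(1/\epsilon)}{1-\alpha}.$$

**Corollary 1** (Depth Needed to Replace the Gate). *Let $R\in[2,\infty]$, and let $\epsilon$ be below a small absolute constant.*

*(a) If $\alpha\ge3/4$, then $D^*=\Theta(\log\min\{K_1,K_2\})$.*

*(b) If also $R\ge K_2^{13}$, then $D^*=\log_3K_2+O(1)$.*

*(c) For fixed $\alpha\in(1/2,1)$, $\ D^*=\log_3\min\{\sqrt R,\log(1/\epsilon)\}+O_\alpha(1)$.*

**Remark 3.** One Mamba layer reaches error $\epsilon$ with $l=\lceil2K_2\rceil$ examples. In case (b), a linear Transformer needs $\log_3l-O(1)$ layers to match it, even if it is given unlimited examples and Mamba only $l$.

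## 4 Conclusion, Limitations, and Future Works

We determined the breakdown point of linear Transformers at every depth, their error exponent under widely varying outliers, and the depth at which they match one Mamba gate.

The upper bounds are constructions, and we do not show that training finds them. They use head-specific masks, so a more restricted architecture may break down earlier. The lower bounds do not cover softmax, normalization or ReLU layers. We have not optimized the exponent $13$. It remains open whether Theorem 2(ii) holds for $R\ge CN^2$, and whether $D^*=\log_3\min\{K_1,K_2\}+O(1)$ throughout case (a).

## Appendix

## A Proof Sketch of Main Theorems

Lemma 3 gives an attack under which a task and its reversal have the same low moments. The expected margin is then nonpositive for one of the two tasks. Lemma 2 converts this into an error bound through the ratio $\|F\|_4/\|F\|_2$, which proves Theorem 1(ii).

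For Theorem 2(ii), we add to each strength an independent shift from a set of about $1/\rho$ points that contains zero. This leaves about a $\rho$ fraction of examples clean. Lemma 4 shows that, given the shifts, the norm ratio behaves like that of a polynomial of degree $O(1+\rho N)$.

## B Key Lemmas

**Lemma 1** (Carbery & Wright, 2001, Theorem 8). *Let $g$ be a nonzero real polynomial of degree at most $k$, where $k\ge1$. Under any log-concave probability density, $\Pr(|g|\le\delta\|g\|_2)\le Ck\delta^{1/k}$ for all $\delta>0$.*

Integrating this tail bound gives

$$\mathbb E\log|g|\ge\log\mathbb E|g|-k\log(Ck).\tag{4}$$

Let $X_1,X_2,\dots$ be finitely many independent bounded random vectors. In $L^2(X_i)$, let $\mathcal H_{i,k}$ consist of the polynomials of degree at most $k$ that are orthogonal to all polynomials of degree less than $k$. Let $U_\lambda$ multiply $\bigotimes_i\mathcal H_{i,k_i}$ by $\lambda^{\sum_ik_i}$. The next lemma is a form of standard hypercontractive estimates (O'Donnell, 2014, Chapters 9–10).

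**Lemma 2.** *(i) Let $B\ge1$. Suppose $\|g(X_i)\|_\infty\le B^k\|g(X_i)\|_2$ for all $i$, all $1\le k\le N$ and all $g$ of degree at most $k$. Then every polynomial $H$ of total degree at most $N$ satisfies*
$$\|H\|_4\le\|U_{3B}H\|_2\le(3B)^N\|H\|_2.$$

*(ii) If $Y$ is bounded and $\mathbb EY\le0$, then $\mathbb E[1-\operatorname{sgn}Y]/2\ge\frac14(\|Y\|_2/\|Y\|_4)^4$. The ratio is read as $1$ if $Y=0$ almost surely.*

Write $\mathrm{arc}$ for the arcsine law on $[1,R]$.

**Lemma 3.** *For $n\ge0$, $2\le R<\infty$ and $\gamma\in(0,1)$, there is a law of $(t,c)$ on $\{(0,1)\}\cup([1,R]\times\{\pm1\})$ such that:*

*(a) $\Pr(t=0)=(1-\gamma)/(1+\Gamma_n(R))$;*

*(b) $\mathbb E[c\,t^k]=0$ for $0\le k\le n$;*

*(c) it dominates $\gamma$ times the product of $\mathrm{arc}$ and the uniform law on $\{\pm1\}$.*

*Moreover, every $g$ of degree at most $k$ satisfies*
$$\sup_{[0,R]}|g|\le\Gamma_k(R)\sqrt{2k+1}\,\|g\|_{L^2(\mathrm{arc})}.\tag{5}$$

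**Lemma 4** (Random shifts lower the effective degree). *Let $N\ge3$ and $1\le m\le N$. There is a set $S\subset\{0\}\cup[1,CN^{11}]$, with $0\in S$ and $|S|=m$, that has the following property for every $l$. Let $u_1,\dots,u_l\in[0,1]$ be independent, and suppose*
$$\sup_{[0,1]}|g|\le9k\,\|g(u_i)\|_2\quad\text{whenever }\deg g\le k,\ \ 1\le k\le N.\tag{6}$$
*Then every nonzero real polynomial $H$ of degree at most $N$ satisfies*
$$\mathbb E_\xi\log\frac{\|H(\xi+u)\|_4}{\|H(\xi+u)\|_2}\le\frac{CN}m,$$
*where $\xi$ is uniform on $S^l$ and the norms are taken over $u$.*

The lemma of Dvir et al. (2013) bounds the average order of vanishing of $H$ on $S^l$ by $N/m$. Lemma 4 controls $H$ on unit cubes at the grid points, uniformly in its coefficients and in the number of variables.

## C Proof of Main Theorems

### C.1 Common setup

**Constructions.** Choose the embedding so that $h_i$ contains $1,y_i,\phi_i,t_i$ and unused zero coordinates. For linear forms $f_1,f_2,f_3$, one head can write $\sum_jG_{j,i}f_1(h_j)f_2(h_j)f_3(h_i)$ into an unused coordinate. With identity masks, $k$ layers therefore compute at each position all monomials of degree at most $3^k$ in the coordinates stored there.

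**Lower bounds.** Take a law of $(t,c)$ on $\{(0,1)\}\cup([1,R]\times\{\pm1\})$ with $\Pr(t=0)\ge\rho$. It defines an $(\alpha,R)$-attack: draw $(t_i,c_i)$ independently, use the outlier $t_iLv_1^*$, and multiply the true label by $c_i$.

Condition on the unordered pair of task patterns and on all irrelevant components. Encode the relevant patterns of example $i$ and of the query by uniform signs $s_i$ and $q$. Encode the orientation of the task by a uniform sign $\tau$. Then

$$y_i=\tau s_ic_i,\qquad z=\tau q,$$

and $F$ is a polynomial of degree at most $N$ in $q$ and the triples $(s_i,y_i,t_i)$.

If $\mathbb Ec=0$, then $\mathcal C=(q,(s_i,y_i)_{i\le l})$ is independent of $\tau$. Given $\mathcal C$, we have $zF=\tau H(t)$, where $H=qF$ has degree at most $N$ and does not depend on $\tau$. Given also $\tau$, the $t_i$ are independent, and $t_i$ has the law of $t$ conditioned on $c=\tau s_iy_i$.

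### C.2 Proof of Theorem 1

Put $n=N-3$ and $\Gamma=\Gamma_n(R)$.

**(i)** Let $P(t)=T_n\bigl(\frac{R+1-2t}{R-1}\bigr)/\Gamma$. Then $P(0)=1$ and $|P|\le1/\Gamma$ on $[1,R]$. We implement

$$F=\sum_{i=1}^ly_i\langle\phi_i,\phi_{query}\rangle P(t_i).$$

We claim that after $k$ layers the query can store every product of a coordinate of $\phi_{query}$ with a monomial of degree at most $3^k-1$ in the features of one example. This holds for $k=0$. For the induction step, use a head whose mask has the single nonzero entry $G_{i,l+1}=1$. It multiplies a stored product by two monomials of degree at most $3^k$ held at position $i$, which reaches degree $3^{k+1}-1$. Each coordinate of $y_i\phi_iP(t_i)$ has degree at most $N-1$, so a linear readout after $D$ layers gives $F$.

Given the task and the query, the summands of $zF$ are i.i.d. in $[-1,1]$. Their mean is at least

$$\tfrac12\bigl(1-\alpha-\alpha/\Gamma\bigr)=\tfrac12(1-\alpha/\alpha^*)\ge\tfrac12(\alpha^*-\alpha).$$

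Hoeffding's inequality gives (i).

**(ii)** Use Lemma 3 with $\gamma=\alpha-\alpha^*$. The outlier probability is $1-(1-\gamma)(1-\alpha^*)\le\alpha$.

We claim that $\mathbb E[qF\mid\tau]$ does not depend on $\tau$. A monomial of $F$ contributes only if it contains $q$ to an odd power. Its factor from example $i$ has mean

$$\mathbb E[s_i^ay_i^bt_i^k\mid\tau]=\tau^b\,\mathbb E[s_i^{a+b}]\,\mathbb E[c^bt^k].$$

This depends on $\tau$ only if $a$ and $b$ are odd and $k\ge n+1$. The monomial would then have degree at least $n+4>N$, which proves the claim. Hence $\mathbb E[zF\mid\tau]\le0$ for one value of $\tau$. Fix that value.

Since $R\ge2$, we have $\Gamma_k(R)\le6^k$. By Lemma 3(c) and (5), every $g(s_i,y_i,t_i)$ of degree at most $k$, with $k\ge1$, satisfies

$$\|g\|_\infty\le6^k\sqrt{2k+1}\cdot2\gamma^{-1/2}\|g\|_2\le(21\gamma^{-1/2})^k\|g\|_2.$$

The same bound holds for functions of $q$. Since $|zF|=|F|$, Lemma 2 gives conditional error at least $\frac14(63\gamma^{-1/2})^{-4N}$. The chosen $\tau$ has probability $1/2$, and $63^2<4000$. ∎

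### C.3 Proof of Theorem 2

**(i)** The output $F=0$ has error $1/2$, which also settles $D=1$. For $D\ge2$, let $k=\min\{l,N/3-2\}$, so that $k\ge\min\{l,N\}/9$. The first layer copies the features of the first $k$ examples to the query. The other $D-1$ layers compute

$$F=\sum_{i\le k}y_i\langle\phi_i,\phi_{query}\rangle\prod_{j\le k,\ j\ne i}(1+kt_j),$$

whose degree is at most $k+2\le3^{D-1}$.

This has the same sign as $\sum_{i\le k}y_i\langle\phi_i,\phi_{query}\rangle/(1+kt_i)$. In that sum, the outliers together contribute less than $1$ in absolute value. A clean example contributes $z$ if it shares the query's pattern, and $0$ otherwise. The error is therefore at most $(1-\rho/2)^k$.

**(ii)** Proposition 1 gives the lower bound $\alpha^l/2\ge e^{-2\rho l}/2$. It remains to prove the bound $e^{-C(1+\rho N)}$ for every $l$.

Let $(t',c)$ follow Lemma 3 with $n=N$, range $R_0=4N^2$ and $\gamma=1/8$. Since $\operatorname{artanh}(x)/x$ is increasing,

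$$\Gamma_N(R_0)\le\cosh(2\operatorname{artanh}\tfrac12)=5/3.$$

Thus $\Pr(t'=0)\ge1/4$. Put $u=t'/R_0$. By Lemma 3(b), the laws of $u$ given $c=1$ and given $c=-1$ have equal moments through order $N$. Both satisfy (6), by Lemma 3(c), (5) and the inequality $\frac53\sqrt{8(2k+1)}\le9k$.

Let $m=\min\{N,\lfloor1/(4\rho)\rfloor\}$, and take $S$ from Lemma 4. The attack uses

$$t_i=R_0(\xi_i+u_i),$$

where $\xi_i$ is uniform on $S$ and independent of $(u_i,c_i)$. Then $\Pr(t_i=0)\ge1/(4m)\ge\rho$, and $t_i=0$ forces $c_i=1$. All nonzero strengths lie in $[1,CN^{13}]$, so the attack is admissible.

Condition on $\mathcal C$ and regard $H$ as a polynomial in $\xi+u$. If $H=0$, the conditional error is $1/2$. Otherwise, let $\chi_\tau(\xi)\ge1$ be the ratio $\|H(\xi+u)\|_4/\|H(\xi+u)\|_2$ under orientation $\tau$.

For each $\xi$, moment matching gives $H(\xi+u)$ the same mean under both orientations. So $\tau H$ has nonpositive mean for one of them. By Lemma 2(ii), the error given $\mathcal C$ and $\xi$ is at least $\frac18(\chi_+\chi_-)^{-4}$. Jensen's inequality and Lemma 4 now give error at least

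$$\tfrac18\exp\bigl(-4\,\mathbb E_\xi[\log\chi_++\log\chi_-]\bigr)\ge\tfrac18e^{-CN/m}.$$

Finally, $N/m\le1+8\rho N$. ∎

### C.4 Proof of Theorem 3

**(i)** Define $\psi(\theta)=(1-\cos\theta)/(1-\cos(\pi/m))$. Draw $k_i$ uniformly from $\mathbb Z_{2m}$, and use the attack

$$t_i=\psi(\pi k_i/m),\qquad c_i=(-1)^{k_i}.$$

The clean probability is $1/(2m)\ge\rho$. Nonzero strengths lie between $1$ and $\sin^{-2}(\pi/(2m))\le m^2\le R$.

Fix the labels $y_i=s_i(-1)^{k_i}$. Let $f(\theta)$ be the value of $qF$ when each strength is replaced by $\psi(\pi k_i/m+\theta)$. At $\theta=\pi j/m$, this prompt has exactly the attacked distribution with $\tau=(-1)^j$, because the $k_i+j$ are again independent and uniform. Hence

$$1-2\cdot\text{error}=\mathbb E\,\frac1{2m}\sum_{j\in\mathbb Z_{2m}}(-1)^j\operatorname{sgn}f(\pi j/m).$$

The function $f$ is a trigonometric polynomial of degree at most $N$. It is identically zero or has at most $2N$ zeros per period, so $\operatorname{sgn}f$ has total variation at most $4N$. The alternating sum is at most half of this variation. The right side is therefore at most $N/m$.

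**(ii)** Let $\eta$ be the uniform law on $[1,2]$. With Legendre polynomials $P_k$, put

$$K(t)=\sum_{k\le2N}(2k+1)P_k(-3)P_k(2t-3).$$

Then $\int Kg\,d\eta=g(0)$ whenever $\deg g\le2N$. Also $|K|\le(2N+1)^26^{2N}\le324^N$ on $[1,2]$. With $b=324^{-N}$, the measure $\eta'=b\delta_0+(1-bK)\eta$ is therefore a probability law. Its moments agree with those of $\eta$ through order $2N$.

Let $c$ be uniform. Draw $t$ from $\eta$ if $c=-1$, and from $(1-p)\eta+p\eta'$ if $c=1$, with $p$ chosen below. Condition on $\mathcal C$, and assume $H\ne0$, since otherwise the error is $1/2$.

Generate the strengths by first drawing $t^0\sim\eta^{\otimes l}$ independently of $\tau$. Then resample each coordinate with $c_i=1$ from $\eta'$, independently with probability $p$. Given the resampled set $J$, the value of $\mathbb E(H(t)-H(t^0))^2$ is unchanged if $\eta'$ is replaced by $\eta$. In the orthonormal product basis for $\eta^{\otimes l}$, it is thus twice the sum of the squared coefficients of terms involving a variable in $J$. Each term involves at most $N$ variables, so averaging over $J$ gives

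$$\mathbb E(H(t)-H(t^0))^2\le2pN\|H(t^0)\|_2^2.$$

By Lemma 1, for $\delta=(CN)^{-N}$ we have $|H(t^0)|>\delta\|H(t^0)\|_2$ with probability at least $0.95$. Take $p=\delta^2/(40N)$. By Markov's inequality, $H(t)$ and $H(t^0)$ have the same sign with probability at least $0.9$. The sign of $H(t^0)$ is independent of $\tau$, so the error is at least $0.4$. The clean probability is $pb/2\ge N^{-CN}$, as required. ∎

### C.5 Proof of Proposition 1

Choose $W_Bp=W_Cp=\phi$ and $w^\top p=-(\log l)\sum_j\phi^{(j)}-t\log(6l)$, where $\phi^{(j)}$ are the coordinates of $\phi$. The sigmoid equals $1/(l+1)$ on clean tokens and is at most $1/(6l^2)$ on outliers.

The outliers contribute at most $1/(6l)$ in total. Each clean example has $G_i\ge1/(e(l+1))>1/(6l)$. One clean example with the query's pattern therefore ensures a correct prediction, and the error is at most $(1-\rho/2)^l$.

For the lower bound, corrupt with probability $\alpha$, using the outlier $Lv_1^*$ and uniform labels. With probability $\alpha^l$ every example is corrupted, and the prompt is then independent of $\tau$. ∎

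### C.6 Proof of Corollary 1

Let $\alpha>1/2$. If $n=N-3\ge K_1$, then $\Gamma_n(R)\ge\frac12e^{2n/\sqrt R}\ge1/\rho$, so $\alpha<\alpha^*$ and Theorem 1(i) applies. If $N\ge18K_2$, then Theorem 2(i) gives error at most $\epsilon$. Hence $D^*\le\log_3\min\{K_1,K_2\}+O(1)$, which gives all three upper bounds.

Conversely, suppose depth $D$ achieves error $\epsilon$ and $\alpha\ge3/4$. For small enough $\epsilon$, Theorem 2(ii) implies that

$$R\le CN^{13}\quad\text{or}\quad K_2\le CN.$$

Under the hypothesis of (b), both alternatives give $K_2\le CN$, which proves (b). Theorem 3(ii) also gives $\log(1/\rho)\le CN\log N$. The first alternative thus implies $K_1\le CN^9$. So $\min\{K_1,K_2\}\le CN^9$, which proves (a).

For (c), note that $\Gamma_{N-3}(R)\le\cosh(3N/\sqrt R)$. There is therefore $C_\alpha$ such that $\sqrt R\ge C_\alpha N$ implies $\alpha-\alpha^*\ge(\alpha-1/2)/2$. In that case Theorem 1(ii) gives $\log(1/\epsilon)=O_\alpha(N)$. The case $R=\infty$ follows by monotonicity in $R$. ∎

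## D Proof of Supportive Lemmas

### D.1 Proof of Lemma 2

**(i)** Consider one coordinate. Let $g$ have degree at most $N$, mean zero and $\|g\|_2=s$. Then $g_*=U_{1/(3B)}g$ has mean zero, and $\|g_*\|_\infty\le\sum_{k\ge1}3^{-k}s=s/2$. For real $a$,

$$\mathbb E(a+g_*)^4\le a^4+\tfrac32a^2s^2+\tfrac12|a|s^3+\tfrac1{16}s^4\le(a^2+s^2)^2.$$

So $U_{1/(3B)}$ is a contraction from $L^2$ to $L^4$ on these polynomials. By Minkowski's integral inequality, a tensor product of such contractions is again one. This proves the first inequality. The second holds because $H$ has components only with $\sum_ik_i\le N$.

**(ii)** Since $\mathbb EY\le0$, we have $\frac12\|Y\|_1\le\mathbb E[|Y|\mathbf 1_{Y<0}]\le\|Y\|_2\Pr(Y<0)^{1/2}$. Hölder's inequality gives $\|Y\|_1\ge\|Y\|_2^3/\|Y\|_4^2$. Combining the two proves the claim. ∎

### D.2 Proof of Lemma 3

Let $P(t)=T_n\bigl(\frac{R+1-2t}{R-1}\bigr)$. Choose $1=t_0<\dots<t_n\le R$ with $P(t_j)=(-1)^j$. Lagrange interpolation gives weights $b_j$ with $g(0)=\sum_jb_jg(t_j)$ whenever $\deg g\le n$. The sign of $b_j$ is $(-1)^j$, so taking $g=P$ shows that $\sum_j|b_j|=\Gamma_n(R)$.

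Put mass $1$ at $(0,1)$ and mass $|b_j|$ at $(t_j,-(-1)^j)$, and normalize. This law satisfies (b). Mixing it with the product law in (c), with weights $1-\gamma$ and $\gamma$, gives (a)–(c).

For (5), expand $g$ in the orthonormal basis $1,\ \sqrt2\,T_j\bigl(\frac{R+1-2t}{R-1}\bigr)$ for $1\le j\le k$. On $[0,R]$ each Chebyshev factor is at most $\Gamma_k(R)$ in absolute value. Apply Cauchy–Schwarz. ∎

### D.3 Proof of Lemma 4

In this proof $z$ and $w$ denote complex variables. For a polynomial $g$ on $\mathbb C^l$, let $\|g\|_{(r)}$ be its $L^2$ norm on the torus $\{|z_i|=r\text{ for all }i\}$. Let $\mathsf M_r(g)$ be the mean of $\log|g|$ on that torus. Set

$$\Lambda=N^3,\qquad r_1=N^{-7},\qquad r=N^6,\qquad r_2=2C_0N^2r,$$

where $C_0\ge1$ is the absolute constant in Step 2.

**Step 1: Passing to the torus.** For real $g$ of degree at most $N$, write $\tilde g(z)=\mathbb E\,g(z+u)$. We show that

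$$\|\tilde g\|_{(r_1)}\le\|g\|_2,\qquad\|U_\Lambda g\|_2\le\|\tilde g\|_{(r)}.\tag{7}$$

On polynomials of degree at most $N$ in each variable, each squared norm is a tensor product of univariate positive semidefinite forms. Tensor products preserve the order of such forms, so it suffices to treat one variable.

Write $\tilde g=\sum_kb_kz^k$, so that $b_k=\mathbb Eg^{(k)}(u)/k!$. The Markov brothers' inequality gives $\sup_{[0,1]}|g'|\le2N^2\sup_{[0,1]}|g|$. Together with (6), it gives $|b_k|\le(18N^3)^k\|g-b_0\|_2$ for $k\ge1$. Since $18N^3r_1\le1/2$,

$$\|\tilde g\|_{(r_1)}^2\le b_0^2+\|g-b_0\|_2^2=\|g\|_2^2.$$

For the second inequality, let $A_k$ be the monic polynomial with $\tilde A_k=z^k$. Then $g=\sum_kb_kA_k$ and

$$x^k=\sum_{j\le k}\binom kj\,\mathbb E[u^{k-j}]\,A_j(x).$$

By induction, $\sup_{[0,1]}|A_k|\le1+\sum_{i=1}^kN^i(3N)^{k-i}\le(3N)^k$ for $k\le N$. Since $3N\Lambda/r\le1/3$, Cauchy–Schwarz gives

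$$\|U_\Lambda(g-b_0)\|_2\le\sum_{k\ge1}|b_k|(3N\Lambda)^k\le\Bigl(\sum_{k\ge1}b_k^2r^{2k}\Bigr)^{1/2}.$$

Squaring and adding $b_0^2$ completes (7).

**Step 2: Bounding a norm by a logarithmic mean.** We show that every nonzero $g$ of degree at most $N$ satisfies

$$\log\|g\|_{(r)}\le\mathsf M_{r_2}(g)+\log2.\tag{8}$$

Let $g_k$ be the homogeneous part of degree $k$. Mahler's inequality bounds the $k$-th coefficient of a univariate $f$ of degree at most $N$ by $\binom Nke^{\mathsf M_1(f)}$. Apply it to $\zeta\mapsto g(\zeta z)$, take logarithms, and average over $z$ in the torus of radius $r_2$. This gives

$$\mathsf M_{r_2}(g_k)\le k\log N+\mathsf M_{r_2}(g).$$

Let $k\ge1$ and $g_k\ne0$. Apply (4) to the real polynomial $|g_k|^2$ under the uniform law on the solid polydisc of radius $r_2$. Under this law, orthogonality of monomials gives $\mathbb E|g_k|^2\ge2^{-k}\|g_k\|_{(r_2)}^2$. Subharmonicity in each variable gives $\mathbb E\log|g_k|\le\mathsf M_{r_2}(g_k)$. Hence, for an absolute constant $C_0$,

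$$\|g_k\|_{(r_2)}\le(C_0N)^ke^{\mathsf M_{r_2}(g_k)}\le(C_0N^2)^ke^{\mathsf M_{r_2}(g)}.$$

This also holds for $k=0$. By homogeneity, $\|g_k\|_{(r)}\le2^{-k}e^{\mathsf M_{r_2}(g)}$. Summing over $k$ gives (8).

**Step 3: Choosing the grid.** The zeros of $T_m$ are $m^{-2}$-separated, and $m\le|T_m'|\le m^2$ at each of them. Multiply them by $2m^3r_2$ and translate the smallest to $0$. Call the result $S$. It is $2mr_2$-separated and lies in $\{0\}\cup[1,CN^{11}]$. Define

$$Q(z)=\prod_{x\in S}(z-x),\qquad\Pi_s(z)=\prod_{x\in S}\max\{|z-x|,s\},$$

$$a_1=\tfrac12r_1\min_S|Q'|,\qquad a_2=2r_2\max_S|Q'|.$$

Then $1<a_2/a_1\le4mr_2/r_1\le CN^{16}$.

Let $s\le r_2$. If $|z-x|\le s$ for some $x\in S$, separation shows that $\Pi_s(z)$ is within a factor $2$ of $s|Q'(x)|$. Outside these discs, $\Pi_s=|Q|$. It follows that, on all of $\mathbb C$,

$$\Pi_{r_2}\le\max\{|Q|,a_2\},\qquad\Pi_{r_1}\ge\max\{|Q|,a_1\}.\tag{9}$$

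For the second inequality outside the discs, use the minimum modulus principle: $Q$ has no zeros there, tends to infinity, and satisfies $|Q|\ge a_1$ on the boundary.

**Step 4: Average growth on the grid.** We show that every nonzero $g$ of degree at most $N$ satisfies

$$\mathbb E_\xi\bigl[\mathsf M_{r_2}(g(\xi+\cdot))-\mathsf M_{r_1}(g(\xi+\cdot))\bigr]\le\frac Nm\log\frac{a_2}{a_1}.\tag{10}$$

Let $\zeta$ be uniform on the unit circle. Let $\beta_s$ be the law of $x+s\zeta$, with $x$ uniform on $S$. Let $\omega_a$ be the law of a uniformly chosen root of $Q(z)=a\zeta$, counted with multiplicity. Jensen's formula gives, for every $z_0\in\mathbb C$,

$$\int\log|z-z_0|\,d\beta_s=\frac{\log\Pi_s(z_0)}m,\qquad\int\log|z-z_0|\,d\omega_a=\frac{\log\max\{|Q(z_0)|,a\}}m.$$

Factor a univariate polynomial into linear terms and apply (9). The mean of its log modulus is no larger under $\beta_{r_2}$ than under $\omega_{a_2}$. It is no smaller under $\beta_{r_1}$ than under $\omega_{a_1}$. Apply this to $g$ one coordinate at a time; Fubini's theorem applies because $\log|g|$ is bounded above on the supports. The left side of (10) is then at most

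$$\int\log|g|\,d\omega_{a_2}^{\otimes l}-\int\log|g|\,d\omega_{a_1}^{\otimes l}=m^{-l}\bigl(\mathsf M_{a_2}(W)-\mathsf M_{a_1}(W)\bigr),$$

where

$$W(w)=\prod_{z:\ Q(z_i)=w_i\ \forall i}g(z).$$

This product has $m^l$ factors and is symmetric in the roots of each $Q-w_i$, so $W$ is a polynomial in $w$. It is nonzero because $m^{-l}\mathsf M_{a_2}(W)\ge\mathbb E_\xi\mathsf M_{r_2}(g(\xi+\cdot))>-\infty$. Each factor is $O(\|w\|^{N/m})$ as $\|w\|\to\infty$, so $\deg W\le Nm^{l-1}$.

Jensen's formula on complex lines through the origin gives $\mathsf M_{a_2}(W)-\mathsf M_{a_1}(W)\le\deg W\cdot\log(a_2/a_1)$. This proves (10).

**Step 5: Conclusion.** Put $H_\xi=H(\xi+\cdot)$. Its transform from Step 1 is $\tilde H(\xi+\cdot)$. The polynomial $\tilde H$ is nonzero because it has the same top-degree part as $H$.

By (6), Lemma 2(i) applies with $B=9$, so $\|H_\xi\|_4\le\|U_{27}H_\xi\|_2$. The function $s\mapsto\log\|U_{e^s}H_\xi\|_2$ is convex, being half the logarithm of a nonnegative combination of exponentials. Since $\Lambda\ge27$,

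$$\log\frac{\|H_\xi\|_4}{\|H_\xi\|_2}\le\frac{\log27}{\log\Lambda}\,\log\frac{\|U_\Lambda H_\xi\|_2}{\|H_\xi\|_2}.$$

By (7), (8) and the inequality $\mathsf M_{r_1}(\cdot)\le\log\|\cdot\|_{(r_1)}$, the last logarithm is at most

$$\mathsf M_{r_2}(\tilde H(\xi+\cdot))-\mathsf M_{r_1}(\tilde H(\xi+\cdot))+\log2.$$

Average over $\xi$ and apply (10) to $\tilde H$. Using $m\le N$,

$$\mathbb E_\xi\log\frac{\|H_\xi\|_4}{\|H_\xi\|_2}\le\frac{\log3}{\log N}\Bigl(\frac Nm\log(CN^{16})+\log2\Bigr)\le\frac{CN}m.\qquad∎$$
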